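# Divisibility and the limits of submodular representation for cumulative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull of a cumulative constraint on identical tasks is a generalized polymatroid. We determine how far this tractability extends when the tasks share their resource consumption, release date and due date but differ in processing time. If there are two processing times and one divides the other, the hull has an extended formulation of cubic size. Every other set $L$ of two or more processing times is universal: whenever $n\ge3$ and $\max L/\gcd L\ge 2n^2$, the stable set polytope of any $n$-vertex graph is a projection of a face of such a hull. This characterizes the families of processing times that admit formulations of polynomial size. In particular, minimizing total weighted completion time on identical machines is polynomial for processing times $\{1,q\}$ and strongly NP-hard for $\{2,q\}$, where $q$ and the number of machines are part of the input. We also prove universality and strong NP-hardness for a system of two cumulative constraints, each on identical tasks.

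**Keywords** Global constraint · Cumulative · G-polymatroid · Extended formulation · Parallel machines

**Mathematics Subject Classification** 90C10 · 90C57 · 90B35

## 1 Introduction

A solver that combines Constraint Programming with Linear Programming benefits from knowing the convex hull of each global constraint in a model. For some constraints this hull is described by submodular and supermodular functions. The alldifferent constraint is one example [19]. In scheduling, the examples include a single machine [12] and unit tasks on parallel machines [13].

Valid inequalities for the cumulative constraint appear in [8]. Magos and Mourtos [11] prove that its hull is a generalized polymatroid when all tasks are identical. They also show that the inequalities of two such constraints together form an integral relaxation, and they call for further constraints to be examined in this way. Their work leaves two questions. Which tasks, other than identical ones, give a tractable hull? And does the system of two constraints have a tractable hull, in addition to an integral relaxation?

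The first question contains a basic scheduling problem. When tasks differ only in processing time, minimizing a positive linear function of the start times is the problem $P\|\sum w_jC_j$. It is strongly NP-hard [4, Problem SS13] and has an approximation scheme [17], but the standard reduction uses an unbounded number of processing times. With a fixed number of processing times, makespan minimization is polynomial, even in the high-multiplicity encoding [5]. The corresponding algorithms for $\sum w_jC_j$ in [9, 10] restrict the weights as well. To our knowledge, the complexity for arbitrary weights has been unknown even for two processing times. Lower bounds on formulation size are given in [18], but they concern machine-assignment variables. They already apply to the processing times $\{1,2\}$, for which we give a compact formulation in the space of start times.

The current work answers the first question for tasks with a common consumption, release date and due date. If there are two processing times and one divides the other, we derive the hull from a network flow polytope (Theorem 7). Any other set of two or more processing times produces arbitrary stable set polytopes, once its largest element is large relative to its greatest common divisor (Theorem 11). This gives a complete classification with respect to formulations of polynomial size (Theorem 12), as well as strong NP-hardness for two processing times (Corollary 13). We then answer the second question in the negative (Theorem 16 and Corollary 17).

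Three earlier ideas are used. These are the pulse and step variables of time-indexed models (see [1]), Lagrangian prices on time periods [3], and the hardness of integer flows in which prescribed pairs of arcs carry equal amounts [15]. The main obstacle is that our instances have no individual time windows, precedences or machine restrictions. Every restriction in a reduction must therefore be created by the objective function.

## 2 Background

### 2.1 Polytopes and extended formulations

An *extended formulation* of a polytope $P$ is a linear system whose solution set has $P$ as an affine image. The least number of inequalities in such a system is denoted by $\operatorname{xc}(P)$. It does not increase on passing to a face or to an affine image [2]. The polytope $\operatorname{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets of a graph $G$.

**Theorem 1** ([6]) *There are $n$-vertex graphs $G$ with $\operatorname{xc}(\operatorname{STAB}(G))\ge 2^{\Omega(n/\log n)}$.*

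### 2.2 Schedules and prices

We consider a set $N$ of tasks and one or two resources. Resource $i$ serves the tasks in $N_i\subseteq N$, and task $j\in N_i$ occupies it during $[s_j,s_j+p_{ij})$. All tasks consume the same amount of a given resource. Its capacity is therefore a bound $\delta_i$ on the *load*, which is the number of tasks occupying it at one time.

A *schedule* is a vector $s\in\mathbb R^N_+$ that respects the capacities and given upper bounds on the start times. All data are integers, and $P$ denotes the convex hull of the schedules. We write $(a)_+=\max\{a,0\}$. The next two lemmas are standard.

**Lemma 2** *$P$ is the convex hull of the integer schedules.*

*Proof* Let $s$ be a schedule and $\theta\in[0,1)$. In the vector $(\lfloor s_j+\theta\rfloor)_j$, task $j$ occupies resource $i$ at the integer time $t$ iff $s_j<t+1-\theta\le s_j+p_{ij}$. In $s$, all such tasks run just before time $t+1-\theta$. Hence the rounded vector is a schedule, and its average over $\theta$ is $s$. □

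Let $\lambda^i_t\ge0$, for $t\in\mathbb Z_+$, be *prices*, only finitely many of them nonzero. Starting task $j$ at time $t$ has the price
$$\Pi_j(t)=\sum_{i:\,j\in N_i}\ \sum_{\tau=t}^{t+p_{ij}-1}\lambda^i_\tau .$$
Given weights $w$, let $D_j$ be the set of minimizers of $w_jt+\Pi_j(t)$ over $\mathbb Z_+$. An integer schedule is *tight* if $s_j\in D_j$ for all $j$ and resource $i$ has load $\delta_i$ at every time $t$ with $\lambda^i_t>0$.

**Lemma 3** *If a tight schedule exists, then the integer schedules minimizing $ws$ are exactly the tight ones.*

*Proof* If $\rho^i_t$ are the loads of an integer schedule $s$, then
$$ws=\sum_j\bigl(w_js_j+\Pi_j(s_j)\bigr)-\sum_{i,t}\lambda^i_t\rho^i_t\ \ge\ \sum_j\min_t\bigl(w_jt+\Pi_j(t)\bigr)-\sum_{i,t}\lambda^i_t\delta_i .$$
Equality holds iff $s$ is tight. □

We shall prescribe the sets $D_j$ and then find suitable weights. Given a horizon $H$, call $\Theta:\mathbb Z_+\to\mathbb Z$ *admissible* if it vanishes for $t\ge H$ and its second difference $\Theta(t-1)-2\Theta(t)+\Theta(t+1)$ is positive for $1\le t\le H$.

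**Lemma 4** *Let $\Theta$ be admissible and $\Pi\ge\Theta$. Let $D\subseteq[0,H]$ be $\{a\}$, or $\{a,b\}$ with $a<b$, and suppose that $\Pi=\Theta$ on $D$. In the second case, suppose also that $\Pi(t)$ lies strictly above the chord of $\Theta$ over $[a,b]$ for $a<t<b$. Then $D$ is the set of minimizers of $wt+\Pi(t)$ for the positive weight*
$$w=\Theta(a)-\Theta(a+1)+\tfrac12\qquad\text{or}\qquad w=\frac{\Theta(a)-\Theta(b)}{b-a},\quad\text{respectively.}$$

*Proof* The integers $\Theta(t)-\Theta(t+1)$ decrease strictly on $[0,H]$ and are zero from $H$ on. In the first case, $a$ is therefore the only minimizer of $wt+\Theta(t)$. In the second case, this function has equal values at $a$ and $b$ and larger values outside $[a,b]$. The hypotheses on $\Pi$ complete the proof. □

Each of our constructions specifies an integer *reference schedule*. It also gives each task a *domain* of one or two times, including its reference start. A task with one such time is *fixed*. Domains are not constraints of the instance; they will be enforced through Lemmas 3 and 4.

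Tasks that are not fixed form *bundles*. A bundle with domain $\{a,b\}$, $a<b$, and *range* $[-\alpha,\alpha']$ consists of $\alpha+\alpha'$ identical tasks. Of these, $\alpha$ have reference start $a$ and $\alpha'$ have reference start $b$. The *value* of the bundle is the number of its tasks that start at $a$, minus $\alpha$. It can be any integer in the range. Relative to the reference schedule, a bundle of value $u$ and processing time $\ell$ changes the load by
$$u\,\bigl(\mathbf 1_{[a,b)}-\mathbf 1_{[a+\ell,\,b+\ell)}\bigr).\tag{1}$$

**Definition 5** An instance with positive integer weights $w$ *encodes* a graph $G$ if there are a task $j_v$ and an integer $a_v$ for each vertex $v$ such that $s\mapsto(a_v-s_{j_v})_v$ maps the face of $P$ minimizing $ws$ onto $\operatorname{STAB}(G)$.

## 3 The Cumulative constraint with two divisible processing times

In this section and the next there is one resource, and the bounds are $0\le s_j\le d-p_j$. Table 1 collects the notation. We call $L$ *elementary* if it has one element, or two elements of which one divides the other.

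**Table 1** Notation for a single Cumulative constraint

| Symbol | Meaning |
|---|---|
| $p_j$ | processing time (length) of task $j\in N$ |
| $\delta$ | largest number of tasks that may run together |
| $d$ | common due date |
| $L$ | set of available lengths |
| $\max L/\gcd L$ | the *height* of $L$ |

**Lemma 6** *Let $g$ divide all lengths, and let $d_0=\min\{g\lfloor d/g\rfloor,\sum_jp_j\}$. Writing $P(d)$ for the polytope with due date $d$, we have*
$$P(d)=P(d_0)+[0,d-d_0]^N .$$
*Each coordinate of a vertex of $P(d_0)$ equals $\sigma$ or $d_0-\sigma$, where $\sigma$ is the total length of some set of tasks.*

*Proof* The tasks of a schedule can be distributed among $\delta$ machines, each running one task at a time. A partition of $N$ arises in this way iff every part has total length at most $d$, or equivalently at most $d_0$.

Fix $w\in\mathbb R^N$. On each machine, run the tasks with $w_j\ge0$ consecutively from time $0$, and the others consecutively up to time $d$, keeping the order within each group. This does not increase $ws$, which proves the statement on vertices. The cost of such a schedule depends on $d$ only through the term $d\sum_{w_j<0}w_j$. Hence the minima over $P(d)$ and $P(d_0)$ differ by $(d-d_0)\sum_{w_j<0}w_j$, which is the minimum of $ws$ over the box. □

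For elementary $L$ we may thus rescale time and assume that the lengths are $1$ and $q\ge2$, and that $d\le q|N|$ is an integer. Let $S$ be the set of unit tasks and $J$ the possibly empty set of long tasks. If $J\ne\emptyset$ we assume $d\ge q$, as otherwise $P$ is empty.

Introduce variables $x_{jt}\ge0$ for $j\in S$, $0\le t<d$, and $y_{jt}\in[0,1]$ for $j\in J$, $0\le t<d-q$. Put $y_{jt}=0$ for $t<0$ and $y_{jt}=1$ for $t\ge d-q$. Let $Q$ be the polytope defined by
$$\sum_t x_{jt}=1\qquad(j\in S),\tag{2}$$
$$\sum_{j\in S}x_{jt}+\sum_{j\in J}(y_{jt}-y_{j,t-q})\le\delta\qquad(0\le t<d),\tag{3}$$
and consider the map
$$s_j=\sum_t t\,x_{jt}\quad(j\in S),\qquad s_j=\sum_{t=0}^{d-q-1}(1-y_{jt})\quad(j\in J).\tag{4}$$

In a schedule, $y_{jt}$ indicates that $j$ has started by time $t$. We deliberately omit the inequalities $y_{j,t-1}\le y_{jt}$. After (2) is negated, every variable has one coefficient $+1$ and one coefficient $-1$ in (2)–(3). Thus $Q$ is a network flow polytope and is integral [16]. Its integer points need not be schedules.

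*Example 1* Take two unit tasks and one task of length $2$, with $\delta=1$ and $d=4$. The point with $x_{11}=x_{22}=1$, $y_{30}=1$ and $y_{31}=0$ belongs to $Q$. Its image $(1,2,1)$ is not a schedule, but it is the midpoint of the schedules $(2,3,0)$ and $(0,1,2)$.

**Theorem 7** *The image of $Q$ under (4) is $P$. For every elementary $L$, an extended formulation of $P$ of size $O(|N|^3)$ can be constructed in polynomial time, even when the data are given in binary.*

*Proof* The image contains $P$ by Lemma 2. For the converse, let $Q\neq\emptyset$ and fix $w\in\mathbb R^N$. Among the integer points of $Q$ minimizing $ws$, choose one that maximizes $\sum t\,y_{jt}$, the sum running over the variables $y_{jt}$. Put
$$B_t=\sum_{j\in J}y_{jt},\qquad b_t=B_t-B_{t-1},\qquad c_t=\delta-B_t+B_{t-q}.$$
Add dummy unit tasks of weight zero, so that exactly $c_t\ge0$ unit tasks are placed at each time $t\in[0,d)$.

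We claim that $b\ge0$. A negative $b_t$ is possible only for $1\le t<d-q$. If one exists, there are $t\ge1$ and $t'=t+kq<d$, with $k\geq1$, such that
$$b_t,\,b_{t+q},\dots,b_{t'-q}<0,\qquad b_{t-q}\ge0,\qquad b_{t'}\ge0 .$$
Since $c_\tau-c_{\tau-1}=b_{\tau-q}-b_\tau$, we have $c_t>c_{t-1}\ge0$ and $c_{t'-1}>c_{t'}\ge0$. So there is a unit task at time $t$ and another at time $t'-1>t$.

For each $\tau=t,t+q,\dots,t'-q$, choose $j$ with $y_{j,\tau-1}=1$ and $y_{j\tau}=0$, and exchange these two values. This leaves $s_j$ unchanged. The changes to $c$ telescope: $c_{t-1}$ and $c_{t'}$ increase by one, while $c_t$ and $c_{t'-1}$ decrease by one.

Now place the heavier of the two unit tasks at $t-1$ and the lighter at $t'$. This restores (3). It does not increase $ws$, since we may first put the heavier task at $t$ and then move each task one unit outwards. After deleting the dummy tasks, we have an optimal point with larger $\sum t\,y_{jt}$. This contradiction proves the claim.

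Order the long tasks by non-increasing weight, and start the $k$th at the first time $t$ with $B_t\ge k$. This preserves every $B_t$ and does not increase any sum $\sum_{j\in J}w_j(1-y_{jt})$. We obtain a schedule that is optimal over $Q$. As $w$ was arbitrary, the image of $Q$ is $P$.

It remains to reduce the size. Let $T$ be the set of integers congruent modulo $q$ to $a$ or to $d-a$, for some $0\le a\le|N|$. By Lemma 6, all coordinates of vertices of $P$ lie in $T$. The image is therefore still $P$ after imposing $x_{jt}=0$ and $y_{jt}=y_{j,t-1}$ for $t\notin T$. For such $t$ we also have $t-q\notin T$, so row $t$ of (3) follows from row $t-1$. Only the variables and rows indexed by $T\cap[0,d)$ remain, and this set has at most $2|N|(|N|+1)$ elements. The coefficients in (4) are computed from the gaps between its elements. Finally, the box in Lemma 6 adds $2|N|$ inequalities. □

## 4 The Cumulative constraint with other processing times

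Let $L$ be non-elementary, with $\gcd L=1$ and $\max L=q$. Then $L$ contains some $p$ with $2\le p<q$. Tasks of length $q$ are called *long*.

A machine that runs only long tasks always starts them in the same residue class modulo $q$. We use these classes as registers. Shorter tasks transfer machines from one class to another. Let $e_x$, $x\in\mathbb Z_q$, be the unit vectors, and put $f_x=e_{x+p}-e_x$.

**Definition 8** A *program with bound $M$* is a sequence of steps acting on integer registers $R=(R_x)_{x\in\mathbb Z_q}$, which are initially zero. Each step chooses an integer $u$ from a prescribed *range* and is of one of two kinds.

- A *single step* at $x$, of length $\ell\in L\setminus\{q\}$, adds $u(e_{x+\ell}-e_x)$ to $R$.
- A *double step* at $x$, of length $p$, adds $u(f_x+f_{x+1})$ to $R$.

After each step, every register must pass a *test*, that is, lie in a prescribed interval. If $p=q-1$, a double step at $x$ leaves $R_x$ unchanged and also has an *inner test*, which is an interval for $R_x-u$. All ranges and tests contain $0$ and lie in $[-M,M]$, and they equal $[-M,M]$ unless specified. The register tests after the last step are $\{0\}$. A *run* is a choice of the values $u$ that passes all tests.

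**Proposition 9** *For a program with $K$ steps and bound $M$, one can construct a cumulative constraint with lengths in $L$, positive integer weights, and one bundle per step, with the following property. In every optimal integer schedule each task starts in its domain, and the resulting value vectors of these bundles are exactly the runs. The construction time and all numbers are polynomial in $q$, $K$ and $M$.*

*Proof* Let step $k$ be at $x_k$ and have length $\ell_k$. Put $h_k=1$ for a single step and $h_k=2$ for a double step. Choose times $t_k\equiv x_k \pmod q$ with
$$q^2\le t_1<q^2+q,\qquad t_k+3q\le t_{k+1}<t_k+4q .$$
Put $H=t_{K+1}=t_K+3q$ and $d=H+q$. Any larger due date works as well.

*The bundles.* Step $k$ receives a bundle of length $\ell_k$, with domain $\{t_k,t_k+h_k\}$ and the range of the step. Call its value $u_k$.

Each time $t\in[t_k,t_{k+1})$ receives a bundle of long tasks with domain $\{t,t+1\}$. Call its value $\beta_t$. Its range is the test of register $t\bmod q$ after step $k$. The one exception is $t=t_k$ for a double step with $p=q-1$, where the range is the inner test. The long bundles with $t>t_K$ are empty.

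*The reference schedule.* Put $\delta=2M(K+1)q$, and divide the machines into $q$ classes of equal size, indexed by $\mathbb Z_q$. Since $L$ generates $\mathbb Z_q$, each residue $x$ is represented by a sum of at most $q-1$ lengths from $L$. Every machine of class $x$ runs tasks of these lengths from time $0$ and then runs long tasks without interruption. It thus starts a task at every time $t\ge q^2$ with $t\equiv x$.

Reserve $2M$ machines in each class. Their long tasks supply the long bundles, which need at most $2M$ tasks with any one reference start. The step bundles contain at most $2MK$ tasks in total. Insert each of them, at its reference start, on a separate unreserved machine of the appropriate class, and delay the later tasks of that machine.

Keep only the tasks that start before $H$, and declare those outside the bundles fixed. The load is $\delta$ throughout $[0,H)$.

*Full load corresponds to a run.* Suppose that every task starts in its domain. By (1), the load from time $H$ on is unaffected. The load is $\delta$ throughout $[0,H)$ iff
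$$\beta_t=\beta_{t-q}+\sum_k u_k\Bigl(\mathbf 1_{[t_k+\ell_k,\,t_k+\ell_k+h_k)}(t)-\mathbf 1_{[t_k,\,t_k+h_k)}(t)\Bigr)\qquad(t<H),\tag{5}$$
where $\beta_t=0$ for $t<t_1$. A vector satisfying (5) has the same load as the reference schedule, so it is a schedule.

Reduced modulo $q$, the $k$th term of (5) is the vector that step $k$ adds to $R$. This term is supported in $[t_k,t_k+q)$, except for a double step with $p=q-1$. In that case, the amount $u_k$ subtracted at time $t_k$ is restored at time $t_k+q$.

By induction, (5) therefore says that $\beta_t$, for $t_k\le t<t_{k+1}$, is the content of register $t\bmod q$ after step $k$. In the exceptional case, $\beta_{t_k}=R_{x_k}-u_k$ instead. Hence the solution $\beta$ of (5) lies within its ranges iff $u$ is a run.

*The prices.* Let $\chi$ be the indicator of the union of the intervals $[t_k+1,t_k+p]$ over all double steps. Define
$$\lambda_t=(H-t)_+^2+(p+1)\chi(t).$$
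These prices are positive exactly on $[0,H)$. A task of length $\ell$ has the price $\Theta_\ell(t)+(p+1)X_\ell(t)$, where
$$\Theta_\ell(t)=\sum_{\tau=t}^{t+\ell-1}(H-\tau)_+^2,\qquad X_\ell(t)=\sum_{\tau=t}^{t+\ell-1}\chi(\tau).$$
The function $\Theta_\ell$ is admissible, and its second difference is $2\ell$ when $t+\ell\le H$. For each task, we find a weight whose set of minimizers is its domain.

**Case 9.1** *The task is long.*

The second difference of $X_q$ is
$$\chi(t-1)-\chi(t)+\chi(t+q)-\chi(t+q-1).$$
It is at least $-1$, because $\chi(t)$ and $\chi(t+q-1)$ cannot both equal $1$. It vanishes for $t>t_K+q$. Since $2q>p+1$, the price function is itself admissible, and Lemma 4 applies.

**Case 9.2** *The task is short and does not belong to a double step.*

Here $X_\ell$ vanishes on its domain, so Lemma 4 applies with $\Theta_\ell$.

**Case 9.3** *The task has domain $\{z-1,z+1\}$, where $z=t_k+1$.*

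Take $w=(\Theta_p(z-1)-\Theta_p(z+1))/2>0$. As $t$ moves away from $z$ in either direction, $wt+\Theta_p(t)$ increases by $p$ in the first step and by at least $3p$ in each later step. Moreover, $X_p(t)\ge p-|t-z|$, with equality for $|t-z|\le1$. Since $p<p+1<3p$, the minimizers are exactly $z-1$ and $z+1$.

The reference schedule is now tight, and Lemma 3 gives the result. All weights are polynomially bounded multiples of $1/2$, so doubling makes them integers. □

Double steps allow the content of one register to be added to another without being destroyed. The following statement is proved in the Appendix.

**Lemma 10** *Let $n\ge3$, $q\ge2n^2$ and $M=2n$. One can choose $p$ and distinct registers $z_1,z_1',\dots,z_n,z_n'$ so that, with $v_i=e_{z_i}-e_{z_i'}$, the following routines act on states $R=\sum_i y_iv_i$.*

- *$\mathrm{Create}(i)$, applied when $y_i=0$, sets $y_i$ to the value of a single step with range $[0,1]$.*
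- *$\mathrm{Erase}(i)$ sets $y_i$ to $0$.*
- *$\mathrm{Add}^{\pm}(i)$, for $i<n$, replaces $y_{i+1}$ by $y_{i+1}\pm y_i$.*

*Each routine has a bounded number of steps. Apart from the choice in $\mathrm{Create}$, the tests force all step values. These values pass the tests whenever $\|y\|_\infty\le n$ before and after the routine.*

**Theorem 11** *Let $L$ be non-elementary, with $\gcd L=1$ and $\max L=q$. Every graph on $n\ge3$ vertices, where $2n^2\le q$, is encoded by a cumulative constraint with lengths in $L$. The construction time and all numbers are polynomial in $q$.*

*Proof* For $i<j$, let $E^\pm(i,j)$ be the sequence
$$\mathrm{Add}^+(i),\dots,\mathrm{Add}^+(j-2),\ \mathrm{Add}^\pm(j-1),\ \mathrm{Add}^-(j-2),\dots,\mathrm{Add}^-(i).$$
It adds $\pm(y_i+\dots+y_{j-1})$ to $y_j$ and restores the other coordinates. Let $E^\pm(j,j)$ be empty.

The program first creates $y_1,\dots,y_n$. For each edge $\{i,j\}$ with $i<j$, it applies $E^+(i,j)$ and $E^-(i+1,j)$, which together add $y_i$ to $y_j$. It then tests $R_{z_j}\in[0,1]$, and restores $y_j$ by $E^+(i+1,j)$ and $E^-(i,j)$. Finally, it erases all coordinates.

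There are $O(n^3)$ steps, and all coordinates stay in $[0,n]$. The vectors created in runs are exactly the incidence vectors of stable sets. Apply Proposition 9. A creation step $k$ has a bundle consisting of one task $j$, whose value is $t_k+1-s_j$. By Lemma 2, the graph is encoded. □

We can now state the classification.

**Theorem 12** *Let $\mathcal L$ be a family of finite nonempty sets of positive integers. Consider the cumulative constraints with common consumption, release date and due date whose lengths lie in some member of $\mathcal L$.*

- *If the non-elementary members of $\mathcal L$ have bounded height, then $\operatorname{xc}(P)$ is bounded by a polynomial in $|N|$, and linear optimization over $P$ takes polynomial time.*
- *Otherwise, every stable set polytope is an affine image of a face of one of these polytopes, and no polynomial in $|N|$ bounds $\operatorname{xc}(P)$.*

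*Proof* For the second part, take a non-elementary member of large height $q$, and rescale time by its greatest common divisor. Theorem 11 applies with $n=\lfloor\sqrt{q/2}\rfloor$. With Theorem 1, it gives instances having $|N|\le q^{O(1)}$ and $\operatorname{xc}(P)\ge2^{\Omega(\sqrt q/\log q)}$.

For the first part, Theorem 7 and Lemma 6 allow us to assume that all lengths are at most a constant $q$ and that $d\le q|N|$. Call a schedule *sorted* if tasks of equal length start in index order. Sorted integer schedules correspond to source–sink paths in an acyclic digraph of size $|N|^{O(q)}$. A node records the time, the number of tasks of each length already started, and the number of tasks ending at each of the next $q$ times. An arc specifies the tasks that start at the current time. The schedule is a linear function of the incidence vector of its path. Hence the hull $P'$ of the sorted integer schedules has a formulation of polynomial size.

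By Rado's theorem [14], a vector $s$ is a convex combination of permutations of a non-decreasing vector $s'$ iff their sums agree and, for each $k$, the $k$ smallest entries of $s$ sum to at least $s'_1+\dots+s'_k$. The sum of the $k$ smallest entries is $\max_\theta\{k\theta-\sum_j(\theta-s_j)_+\}$, so these conditions have a linear formulation of polynomial size. Impose them within each length, with $s'\in P'$. The resulting convex set of vectors $s$ contains all integer schedules, and it lies in $P$ by symmetry. □

**Corollary 13** *Let $q$ and the number of machines be part of the input. The problem $P\|\sum w_jC_j$ is polynomial when $p_j\in\{1,q\}$. It is strongly NP-hard when $p_j\in\{2,q\}$, when $p_j\in\{q-1,q\}$, and when $p_j\in\{1,2,q\}$ with $q$ a power of two.*

*Proof* For non-negative weights, a due date $d\ge\sum_jp_j$ is no restriction. The first statement thus follows from Theorem 7. For the others, apply Theorem 11 with a suitable $q\in[2n^2,4n^2]$, odd in the first case, and with such a due date. A schedule minimizing $(nd+1)\,ws+\sum_v s_{j_v}$ yields a maximum stable set, and all numbers are polynomial in $n$. □

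## 5 The polytope of two Cumulative constraints

We turn to the system (22)–(24) of [11]. There are two resources, and every task in $N_i$ occupies resource $i$ for the same time $p_i$. A task in $N_0\cap N_1$ starts on both resources simultaneously, and all start times lie in one common interval.

Let $G$ have vertices $0,\dots,n-1$. Put
$$q=2n+1,\qquad H=(2n+3)q,\qquad (p_0,\delta_0)=(2,4),\qquad(p_1,\delta_1)=(q,q+1),$$
and let the common interval be $[0,H]$. A task has type A if it uses only resource 0, type B if it uses only resource 1, and type C if it uses both.

The times $\langle k,x\rangle=kq+2x$, for $0\le x\le n$, are the *slots* of *round* $k\ge0$. A slot is even iff its round is even. The *gap* $(k,x)$ is the half-open interval from $\langle k,x\rangle$ to the next slot. It has length $2$ for $x<n$ and length $1$ for $x=n$. A bundle *on* a gap has the two ends of the gap as its domain. Table 2 lists the bundles.

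**Table 2** The bundles. The last five rows are repeated for each vertex $i$, with $k=2i+2$

| Type | Domain | Range |
|---|---|---|
| A | $\{t,t+2\}$, for even $t$ with $0\le t<H-2$ | $[-1,1]$ |
| C | on $(0,x)$, for $x<n$ | $[0,1]$ |
| B | on $(1,x)$ and on $(2n+2,x)$, for $x<n$ | $[0,1]$ |
| B | on $(k,x)$, for $x<i$ | $[0,1]$ |
| B, *wide* | $\{\langle k,i\rangle,\langle k+1,0\rangle\}$ | $[0,1]$ |
| C | on $(k,x)$, for $i<x<n$ | $[-1,1]$ |
| C, *wide* | $\{\langle k,n\rangle,\langle k+2,0\rangle\}$ | $[-1,0]$ |
| B | on $(k+1,x)$, for $x\le n$ | $[0,1]$ if $x$ is adjacent to $i$; otherwise $[0,2]$ |

Each slot before $H$ is the reference start of at most two bundle tasks of types B and C. Add fixed tasks to make this number exactly two, using type C in even rounds and type B in odd rounds. Then add fixed A-tasks so that exactly four tasks of $N_0$ start at each even time before $H$.

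This defines the reference schedule. Any $q$ consecutive non-negative integers include $n+1$ slots. Resource 1 therefore has load $2(n+1)=\delta_1$ throughout $[q-1,H)$, and no larger load at other times.

Call a choice of start times from the domains *balanced* if its load agrees with the reference on resource 0 at all times, and on resource 1 throughout $[q-1,H)$. Let $y_x$ be the value of the C-bundle on gap $(0,x)$.

**Lemma 14** *Every balanced vector is a schedule. The vectors $y$ arising from balanced vectors are exactly the incidence vectors of the stable sets of $G$.*

*Proof* On resource 1, no task ends before time $q$ and none starts after time $H-1$. Its load thus attains its maximum in $[q-1,H)$, which proves the first statement.

Let $U_t$ be the total value of the A- and C-bundles whose domain $\{a,b\}$ satisfies $a\le t<b$. Define $V_t$ likewise for types B and C. By (1), the two loads change by $U_t-U_{t-2}$ and $V_t-V_{t-q}$. Put $y_n=0$. Balance then means that $U=0$ and that $V=y_x$ on every gap $(k,x)$ before $H$.

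These equations determine all bundle values from $y$. Consider vertex $i$ and $k=2i+2$.

- Gap $(k,i)$ forces the wide B-bundle to have value $y_i$.
- The C-bundle on $(k,x)$ then has value $y_x-y_i$.
- Gap $(k,n)$ forces the wide C-bundle to have value $-y_i$.
- That bundle spans all of round $k+1$, so the B-bundle on $(k+1,x)$ has value $y_x+y_i$.

Every other B-bundle has the value $y_x$ of its gap. The C-bundles span disjoint intervals with even ends, so the A-bundles cancel them with values in $[-1,1]$. Hence, for $y\in\{0,1\}^n$, all values lie in their ranges iff $y_x+y_i\le1$ on every edge. □

**Lemma 15** *There are positive integer weights, polynomially bounded in $n$, for which the optimal integer schedules are exactly the balanced vectors.*

*Proof* Put $\Omega=4q^2$ and $\varphi(t)=(H-t)_+^2+\Omega(H-t)_+$. For the domain $\{a,b\}$ of each wide B-bundle, let $\psi(t)=2(t-a)(b-t)$ on $[a,b]$, and let $\psi=0$ elsewhere. Define
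$$\Phi^1=\varphi+\psi,\qquad\Gamma=\Phi^1(0),\qquad\Phi^0(t)=2\varphi(t)+\Gamma(q-t)_+^2 .$$
Since $|\psi(t+1)-\psi(t)|\le2q$, both $\Phi^0$ and $\Phi^1$ decrease strictly on $[0,H]$. Write $[t]_0$ for the last even time at or before $t$, and $[t]_1$ for the last slot at or before $t$.

On resource 0, set $\lambda^0_t=0$ and $\lambda^0_{t+1}=\Phi^0(t)$ for even $t$. Starting at time $t$ then has the price
$$\Pi^0(t)=\Phi^0([t]_0).$$

For resource 1, put $\mu_{b-1}=\Phi^1(a)-\Phi^1(b)$ for each gap $[a,b)$, and $\mu=0$ elsewhere. Let $\hat\lambda_t=\sum_{h\ge0}\mu_{t+hq}$. Then
$$\sum_{\tau=t}^{t+q-1}\hat\lambda_\tau=\sum_{\tau\ge t}\mu_\tau=\Phi^1([t]_1).$$
Obtain $\lambda^1$ from $\hat\lambda$ by transferring all prices at times before $q-1$ to time $q-1$. Starting at time $t$ now has the price
$$\Pi^1(t)=\Phi^1([t]_1)+E(t),$$
where $E(t)=\sum_{\tau<t}\hat\lambda_\tau\in[0,\Gamma]$ for $t<q$, and $E(t)=0$ for $t\ge q$.

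The positive prices occur at the odd times up to $H$ on resource 0, and at the last time of each gap in $[q-1,H)$ on resource 1. When all tasks start in their domains, the load on resource 0 is constant between consecutive even times, and the load on resource 1 is constant on gaps. Full load at the priced times is therefore equivalent to balance. By Lemma 3, it remains to enforce the domains, which we do by Lemma 4.

**Case 15.1** *Type A.*

Use $\Theta=\Phi^0$. We have $\Pi^0\ge\Theta$, with equality at even times. The midpoint of a domain has the same price as its left end, so it lies strictly above the chord.

**Case 15.2** *Type B.*

Use $\Theta=\varphi$. We have $\Pi^1\ge\varphi+\psi$. All B-domains consist of slots at which $\psi=E=0$, so $\Pi^1=\varphi$ there. A bundle on a gap is handled as in Case 15.1. Inside a wide domain, the chord exceeds $\varphi(t)$ by $(t-a)(b-t)$, which is less than $\psi(t)$.

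**Case 15.3** *Type C.*

Use $\Theta=\Phi^0+\Phi^1+E$. The function $3\varphi+\psi$ has second difference at least $6-4$ on $[1,H]$. The function $E(t)+\Gamma(q-t)_+^2$ is convex, because $0\le E\le\Gamma$ and $E$ vanishes from $q$ on. Thus $\Theta$ is admissible. Also $\Pi^0+\Pi^1\ge\Theta$, with equality at even slots.

For a bundle on a gap, the price at the midpoint is at least the price at the left end. For a wide domain $\{a,b\}$, we have $b-a=q+1$, and the interior times lie in an odd round, where $\psi=0$. Each such time is odd or is not a slot, so its price is at least $\Theta(t)+\Omega$. The chord exceeds $\Theta(t)$ by at most
$$\tfrac34(q+1)^2+\psi(a)\le\tfrac34(q+1)^2+2q<\Omega .$$

Finally, the chords of $\varphi$ on $[0,H]$ have integer slopes, and all other weights have denominators dividing the even number $q+1$. Multiplying by $q+1$ gives polynomially bounded positive integers. □

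The C-bundle on $(0,x)$ consists of one task $j$, and $y_x=(2x+2-s_j)/2$. Lemmas 2, 14 and 15 therefore give the following theorem.

**Theorem 16** *For every $n$-vertex graph $G$, the polytope $\operatorname{STAB}(G)$ is an affine image of a face of the hull of two cumulative constraints, each on identical tasks, with a common interval of start times. One may take $p_0=2$, $\delta_0=4$, $p_1=2n+1$ and $\delta_1=2n+2$. The instance, and positive integer weights exposing the face, are constructed in polynomial time and have polynomially bounded entries.*

**Corollary 17** *Linear optimization over two cumulative constraints on identical tasks is strongly NP-hard, and the extension complexity of their hull is not polynomially bounded.*

*Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure represents these hulls, or those of one cumulative constraint with lengths $\{2,q\}$, as projections of intersections of submodular/supermodular systems whose functions can be evaluated in polynomial time.*

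*Proof* Minimizing $(nH+1)\,ws+\sum_j s_j$, with the sum taken over the $n$ tasks that define $y$, yields a maximum stable set. The statement on extension complexity follows from Theorem 1. A representation of the stated kind would allow separation by submodular function minimization, and hence linear optimization, in polynomial time [7]. □

## 6 Conclusions

For tasks with a common consumption, release date and due date, compact formulations extend beyond identical tasks in exactly two directions. One is bounded height, which dynamic programming handles. The other is a pair of lengths of which one divides the other, where a network flow relaxation projects exactly onto the hull. Divisibility alone is not sufficient, since three powers of two already give a strongly NP-hard problem.

For two constraints on identical tasks, the integral relaxation of [11] cannot in general be completed to an exact description with polynomial-time separation, unless $\mathrm P=\mathrm{NP}$. We have proved this for one family of parameters and have not classified all pairs $(p_0,p_1)$. Tasks with unequal consumption, and the facets of the polytope of Theorem 7 in the original variables, also remain to be studied.

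## Appendix

We prove Lemma 10. A *move from $a$ to $b$* is a step that adds a multiple of $e_b-e_a$ and has the test $R_a=0$. It necessarily transfers the whole content of register $a$ to register $b$.

*Proof* If possible, choose $p\in L$ with $2\le p<q$ and $2p\ne q$. Otherwise $L\subseteq\{1,q/2,q\}$, and the assumptions on $L$ force $L=\{1,p,2p\}$ with $p=q/2$.

**Case 1** *$p\ne q-1$ and $2p\ne q$.*

We first show that, for some $\varepsilon\in\{1,-1\}$, the $3n$ residues
$$i(p+\varepsilon)+kp,\qquad 1\le i\le n,\quad 0\le k\le2,$$
are distinct. Residues with the same $i$ are distinct because $p,2p\not\equiv0$. If both signs fail, there are $1\le j,j'<n$ and $|k|,|k'|\le2$ with
$$(j-k)p\equiv-j,\qquad(j'-k')p\equiv j'\pmod q .\tag{6}$$
Eliminating $p$ gives $j(j'-k')+j'(j-k)\equiv0$. This integer has absolute value at most $2(n-1)(n+1)<q$, so it is zero. Hence $k\ge j$ or $k'\ge j'$.

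By (6), equality would give $j\equiv0$ or $j'\equiv0$, which is impossible. Strict inequality means $(j,k)=(1,2)$ or $(j',k')=(1,2)$. These give $p\equiv1$ and $p\equiv-1$ respectively, and both are excluded. So a suitable $\varepsilon$ exists.

Put $z_i'=i(p+\varepsilon)$ and $z_i=z_i'+p$, so that $v_i=f_{z_i'}$. The routine $\mathrm{Create}(i)$ is a single step of length $p$ at $z_i'$, and $\mathrm{Erase}(i)$ is a move from $z_i$ to $z_i'$.

For the additions, write $z=z_i$. Register $z$ holds $y_i$, and register $z+p$ holds $0$. There is a double step that adds $u(f_z+f_{z+\varepsilon})$, and $f_{z+\varepsilon}=v_{i+1}$ vanishes at $z$ and $z+p$.

- For $\mathrm{Add}^+(i)$, perform this double step with the test $R_z=0$, which forces $u=y_i$. Then move from $z+p$ to $z$.
- For $\mathrm{Add}^-(i)$, first move from $z$ to $z+p$. Then perform the double step with the test $R_{z+p}=0$, which forces $u=-y_i$.

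The net changes are $y_if_{z+\varepsilon}$ and $-y_if_{z+\varepsilon}$, as required.

**Case 2** *$p=q-1$.*

A single step of length $p$ at $x$ adds $u(e_{x-1}-e_x)$, and a double step at $x$ adds $u(e_{x-1}-e_{x+1})$. Moves over distances $1$ and $2$ are thus available. Put $z_i=4i$ and $z_i'=4i+2$, and note that $4n+2<q$.

The routine $\mathrm{Create}(i)$ is a single step at $4i+1$, followed by a move from $4i+1$ to $4i+2$. The routine $\mathrm{Erase}(i)$ is a move from $4i$ to $4i+2$.

For the additions, perform a double step at $4i$ with the inner test $R_{4i}-u=0$. This places $y_i$ in register $4i-1$ and $-y_i$ in register $4i+1$. Carry first $-y_i$ and then $y_i$ to the right through the empty odd registers, ending each time with a move of distance $1$. For $\mathrm{Add}^+(i)$, their destinations are $z_{i+1}'$ and $z_{i+1}$ respectively. For $\mathrm{Add}^-(i)$, the destinations are exchanged.

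**Case 3** *$L=\{1,p,2p\}$.*

Moves over distances $1$ and $p$ are available, and $p\ge n^2>2n$. Put $z_i=2i$ and $z_i'=2i-1+p$.

The routine $\mathrm{Create}(i)$ is a single step of length $p$ at $z_i'$, followed by a move from $2i-1$ to $2i$. The routine $\mathrm{Erase}(i)$ moves from $2i$ to $2i-1$, and from there to $z_i'$.

For the additions, register $2i+p$ holds $0$, so the two routines of Case 1 apply with $z=2i$ and $\varepsilon=1$. They add $\pm y_if_{2i+1}$. A further move from $2i+1$ to $2i+2$ makes the net change $\mp y_iv_{i+1}$.

In all three cases, the step values and register contents have absolute value at most $n$, and the quantities in inner tests have absolute value at most $2n$. Hence all unspecified ranges and tests are satisfied. □
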